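# Few Components for Strategyproof Facility Location on Metric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many deterministic mechanisms must be mixed to obtain a good strategyproof mechanism for facility location on a continuous metric graph, with total distance as the objective. The mixing weights may depend on the reports, as in the attributions of Rogowski and Dziubiński, so the number of components is the largest support of an output lottery. With one component, any cycle in the graph forces approximation ratio $n-1$ for $n$ agents. With $k$ components, mixing $k$ dictatorships gives a ratio of about $n/k$.

For the lower bound, we show that for every $k$ there is a single graph on which, for every $n$, each strongly strategyproof mechanism with $k$ components has ratio at least $n/k-1$. For $n\ge k$ this is tight up to an additive $2$.

For the upper bound, we show that a cycle alone does not cause this loss. On the cycle, for every $n$, there is an anonymous strongly strategyproof mechanism with at most $600$ components and ratio at most $422$.

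## 1 Introduction

In strategyproof facility location, $n$ agents report points of a metric space, and a mechanism responds with a lottery over locations for a facility. Each agent wants the facility close to its own point, and the designer wants a small sum of distances. The mechanism is strategyproof (SP) if a false report never lowers an agent's expected distance.

On graphs with cycles, randomization matters greatly. Deterministic SP mechanisms have approximation ratio at least $n-1$ [SV02, AFPT09], whereas random dictatorship achieves $2-2/n$. To search for better mechanisms, Rogowski and Dziubiński [RD26] write a mechanism as an *attribution*, a mixture of component mechanisms with report-dependent weights. They fix a family of deterministic components and optimize the weights subject to *strong strategyproofness* (SSP), a strengthening of SP that they introduce.

The families they suggest contain all $n$ dictatorships. In this paper we ask whether the family has to grow with the population. *Can a bounded number of deterministic components give a bounded approximation ratio?* Equivalently, can the designer always announce a short list of sites and draw the facility from it?

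The obvious mechanism with $k$ components draws a dictator from $k$ designated agents, and its ratio is about $n/k$. Sampling the $k$ agents at random does not help, because the resulting lottery is again supported on all $n$ reports.

We first show that the obvious mechanism is essentially optimal among SSP mechanisms on a suitable graph. For every $k$ we find one graph on which $k$ components force ratio at least $n/k-1$, simultaneously for all $n$ (Theorem 3.1). This extends the deterministic bound $n-1$ to lotteries. It applies to arbitrary deterministic components and arbitrary weights, so no choice of $k$ selectors or of a triangulation lets the SSP search of [RD26] avoid it.

For one component, every graph with a cycle is a worst case. We show that this fails for larger $k$: on the cycle, a fixed number of components gives a constant ratio for every $n$ (Theorem 4.1). To our knowledge, all earlier constant-factor SP mechanisms on the cycle use lotteries whose support grows linearly in $n$.

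Both results have limits. The lower bound assumes SSP, and we do not prove it for SP. The cycle mechanism is an attribution but not a piecewise-linear one, and its constants are not optimized.

**Related literature.** Schummer and Vohra [SV02] proved that deterministic SP onto mechanisms are dictatorial on cycles. Alon, Feldman, Procaccia, and Tennenholtz [AFPT09] drew the consequence for approximation and analyzed random dictatorship. Better ratios on the cycle were obtained by Meir [Mei19], by Rogowski and Dziubiński [RD25], and by Chan, Lin, and Wang, whose factor $3/2$ is described in [RD26]. These ratios are much smaller than ours, but they come with no bound on the support that is independent of $n$. Feldman and Wilf [FW13] mix deterministic components on trees with fixed weights.

Short lotteries were recently studied in metric voting by Cai, Gao, Ramakrishnan, and Wang [CGRW26] and by Jia and Peng [JP26]. There a lottery can be compressed separately at each profile. In our setting, incentive constraints link the lotteries at different profiles.

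Our lower bound uses the generic extension theorem of Shelah and Spencer [SS88]. It also combines Russo's formula with Friedgut's junta theorem [Fri98], in the manner of Dinur and Safra [DS05]. Lemma 3.3 is a randomized relative of the uncompromisingness property of Border and Jordan [BJ83].

## 2 Model

We use the model of [RD26].

### 2.1 Graphs, lotteries, and mechanisms

A *graph* $G$ is a finite connected metric graph with shortest-path distance $d$. Agents and the facility may lie at vertices or inside edges. The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. A *mechanism* $M$ maps each profile $\mathbf x\in G^n$ to a finitely supported lottery on $G$. It is *anonymous* if permuting the reports does not change the lottery. We write $\delta_y$ for the point mass at $y$, and $s_+=\max(s,0)$.

For a finitely supported measure $\mu$, possibly signed, let
$$\operatorname{cost}(\mu,t)=\sum_y\mu(y)\,d(y,t).$$
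The *social cost* of a lottery is $\operatorname{SC}(\mu,\mathbf x)=\sum_i\operatorname{cost}(\mu,x_i)$, and $\operatorname{OPT}(\mathbf x)$ is its minimum. The *approximation ratio* $\operatorname{apx}(M)$ is the infimum of all $\alpha$ such that $\operatorname{SC}(M(\mathbf x),\mathbf x)\le\alpha\operatorname{OPT}(\mathbf x)$ for every $\mathbf x$.

### 2.2 Strong strategyproofness

A mechanism is *SSP* if, for every agent $i$, all other reports $\mathbf x_{-i}$, and all $t,y,z$ with $d(t,z)=d(t,y)+d(y,z)$,
$$\operatorname{cost}(M(y,\mathbf x_{-i}),t)\le\operatorname{cost}(M(z,\mathbf x_{-i}),t).$$
The case $y=t$ is SP. For deterministic onto mechanisms the two notions coincide [RD26].

### 2.3 Components

**Definition 2.1 (Number of components).** A mechanism has *at most $k$ components* if there are maps $f_1,\dots,f_k:G^n\to G$ and weights $w_j(\mathbf x)\ge0$ with $M(\mathbf x)=\sum_j w_j(\mathbf x)\,\delta_{f_j(\mathbf x)}$ for all $\mathbf x$.

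This holds exactly when every output lottery has at most $k$ support points. In particular, it holds for every piecewise-linear attribution with $k$ selectors.

### 2.4 Reference mechanism

For $k\le n$, the uniform mixture of $k$ distinct dictatorships is SSP. If $o$ is an optimal location, the triangle inequality bounds the social cost of $x_j$ by $\operatorname{OPT}(\mathbf x)+(n-2)d(x_j,o)$. Hence, on every graph, this mixture has ratio at most
$$1+\frac{n-2}{k}.\tag{2.1}$$

## 3 A lower bound for mechanisms with few components

**Theorem 3.1 (Lower bound).** *For every $k\ge1$ there is a graph $G_k$ with unit-length edges such that, for every $n$, every SSP mechanism on $G_k$ with at most $k$ components has approximation ratio at least $n/k-1$.*

By (2.1), the optimal ratio in this class is within $1$ of $n/k$ for all $n\ge k$.

We first choose a graph on which an agent far from the support cannot change where the support lies. We then find a profile at which at most $k$ agents are close to the support, and gather the other agents elsewhere.

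### 3.1 Graphs with many test locations

An SSP comparison between two adjacent reports may be evaluated at a distant true location. We want these locations to see any few vertices in all possible ways.

**Lemma 3.2 (Extension property).** *For every integer $s\ge1$, with $R=4s$, there is a simple graph with unit-length edges that has the following property. For every set $X$ of at most $s$ vertices and every $f:X\to\{-1,0,1,2\}$ with $|f(u)-f(v)|\le d(u,v)$, some vertex $t$ satisfies $d(t,v)=R+f(v)$ for all $v\in X$.*

A sparse random graph has this property. Appendix A gives the proof.

### 3.2 Influence of distant agents

For a point $a$, let $e(a)$ be $\{a\}$ if $a$ is a vertex, and the pair of endpoints of its edge otherwise. The *trace* of a lottery $\mu$ is $T(\mu)=\bigcup_{a\in\operatorname{supp}\mu}e(a)$. A vertex is *free* for $\mu$ if its distance from $T(\mu)$ is at least $2$.

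**Lemma 3.3 (Free agents do not move the trace).** *Let $G$ be as in Lemma 3.2 with $s\ge4k+2$, and let $M$ be SSP with at most $k$ components. If $x_i$ and $z$ are vertices that are free for $M(\mathbf x)$, then $T(M(z,\mathbf x_{-i}))=T(M(\mathbf x))$.*

The idea is to evaluate each step of the agent at two locations, one behind the step and one ahead of it. They have the same cost for the old lottery, and SSP constrains them in opposite directions. Appendix B gives the details.

### 3.3 Profiles with few marked agents

If the graph could depend on $n$, we would place the agents far apart, and all but $k$ of them would be free. On a fixed graph many agents share each location, so we need a combinatorial argument.

Let $V$ be a finite set. A *$k$-marking* assigns to each $\mathbf x\in V^n$ a set $S(\mathbf x)\subseteq V$ of size at most $k$, subject to one requirement. Call agent $i$ *marked* at $\mathbf x$ if $x_i\in S(\mathbf x)$. We require that $S(\mathbf x)$ does not change when unmarked agents move to values outside $S(\mathbf x)$.

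**Lemma 3.4 (Marking lemma).** *For every $k$ there is an $m$ such that, for $|V|=m$ and every $n$, each $k$-marking has a profile with at most $k$ marked agents.*

The proof, in Appendix C, uses the junta theorem to identify a bounded set of influential agents and gives them separate values. After $k+1$ such rounds, two profiles with different marked sets can be merged, which contradicts the requirement.

### 3.4 Proof of the lower bound

*Proof of Theorem 3.1.* Take $m$ from Lemma 3.4, and take $G_k$ from Lemma 3.2 with $s=\max(m,4k+2)$. Repeated use of Lemma 3.2 with $f=0$ gives a set $V$ of $m$ vertices at pairwise distance $R\ge4$. Assume $n>k$, since otherwise the bound is trivial.

Let $M$ be SSP with at most $k$ components. For $\mathbf x\in V^n$, let $S(\mathbf x)$ consist of the vertices of $V$ that are not free for $M(\mathbf x)$. Two vertices within distance $1$ of the same set $e(a)$ are at most $3$ apart, so $|S(\mathbf x)|\le k$. By Lemma 3.3, applied to one agent at a time, $S$ is a $k$-marking. Choose a profile $\mathbf x$ with at most $k$ marked agents.

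Lemma 3.2 gives a vertex $o$ at distance $R$ from every marked agent and every vertex of $T(M(\mathbf x))$. This vertex is free. Move all unmarked agents to $o$, one at a time. The trace does not change, so every support point of the final lottery is at distance at least $R$ from $o$. The social cost is therefore at least $(n-k)R$, while the location $o$ has social cost at most $kR$. ∎

## 4 A mechanism with few components on the cycle

**Theorem 4.1 (Upper bound).** *On the cycle, for every $n$, there is an anonymous SSP mechanism with at most $600$ components and approximation ratio at most $422$.*

For $n\le600$ we use random dictatorship. From now on, let $n>600$ and $r=\lfloor n/90\rfloor$, so that $90\le n/r\le105$.

The construction has two stages. We first spread every report over a fixed grid. This gives a small support and the right incentives, but it fails at unanimous profiles. We then pull probability back from the grid whenever most reports are close together.

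Scale the cycle to circumference $4$, and write $t^*$ for the antipode of $t$. The *nodes* are the $64$ multiples of $1/16$. A *piece* is an arc $[u,u+1)$ starting at a node $u$. Every point lies in exactly $16$ pieces.

### 4.1 The base lottery

Let $\sigma_j=-1$ for $4\le j\le11$, and $\sigma_j=1$ for the other $j\in\{0,\dots,15\}$. Define continuous functions on $[0,1]$ by
$$\psi\Big(\frac{j+\xi}{16}\Big)=\frac12+\sigma_j\,\frac{\xi(1-\xi)}{32}\quad(0\le\xi\le1),\qquad \varphi=\frac12+\psi .$$
They are symmetric about $1/2$. Since $|\psi'|=|1-2\xi|/2$, we have $|\psi'|\le\psi$ and $\psi+|\psi'|\le1$. Consequently,
$$x\psi(x)\text{ is nondecreasing},\quad(1-x)\psi(x)\text{ is nonincreasing},\quad\text{and both are }1\text{-Lipschitz}.\tag{4.1}$$

The *base lottery* of a point $x$ is
$$\Lambda(x)=\frac1{16}\sum_{[u,u+1)\ni x}\varphi(x-u)\big((u+1-x)\,\delta_u+(x-u)\,\delta_{u+1}\big).$$
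It has total mass $1$ because $\sum_j\sigma_j=0$.

**Lemma 4.2 (Base incentives).** *For fixed $t$, the function $\operatorname{cost}(\Lambda(x),t)$ is $1$-Lipschitz in $x$. It is nondecreasing as $x$ moves from $t$ to $t^*$ along either half-cycle.*

The oscillation of $\psi$ is chosen to make the derivative in $x$ vanish at $x=t$. Appendix D gives the calculation.

### 4.2 Corrections

Let $F$ be a continuous piecewise-linear function that vanishes outside an arc of length $2$. Write $F''$ for the signed measure that assigns to each point the jump of the slope of $F$ there. This measure has total mass $0$, and
$$\operatorname{cost}(F'',t)=2F(t)-2F(t^*).\tag{4.2}$$
For $t$ in the closed arc, this is the usual identity on the line. For other $t$, use $d(y,t)=2-d(y,t^*)$.

Fix a profile. Call an arc *crowded* if fewer than $r$ reports lie outside it. Any two crowded arcs share a report. For a piece $I=[u,u+1)$, let $\chi_I$ be $1$ if $I$ is crowded and $0$ otherwise, and put
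$$g_I(y,t)=\big(\min(y,t)-u\big)_+\big(u+1-\max(y,t)\big)_+ .$$
Subtracting $g_I(y,\cdot)''$ moves probability from the ends of $I$ to an interior point $y$.

We now define one correction for each piece $J$. Use coordinates in which $J=[0,1)$. Its *companions* are the pieces $J^-=[-\frac12,\frac12)$ and $J^+=[\frac12,\frac32)$, and its *window* is $[-\frac12,\frac32)$.

For a report $x_i\in J$, put $\hat x_i=\check x_i=x_i$. For any other report, put $\hat x_i=1$ and $\check x_i=0$. For $y\in[0,1]$, let $\kappa^+(y)\in[y,1]$ and $\kappa^-(y)\in[0,y]$ be the unique solutions of
$$\sum_i(\hat x_i-\kappa^+)_+=r(\kappa^+-y),\qquad\sum_i(\kappa^--\check x_i)_+=r(y-\kappa^-).\tag{4.3}$$
Define
$$h(y,t)=\big(\min(\kappa^-(y),t)\big)_+\big(1-\max(\kappa^+(y),t)\big)_+$$
and
$$B_y(t)=\frac3{20}\sum_{I\in\{J^-,J,J^+\}}\chi_I\,g_I(y,t)+\chi_J\Big(\psi(y)\,g_J(y,t)+\frac1{20}\,h(y,t)\Big).\tag{4.4}$$
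The last bracket vanishes at $y\in\{0,1\}$, and we set it to $0$ for $y\notin[0,1]$. As a function of $t$, each of the five terms is concave on its piece and zero elsewhere. The term $h$ compensates for stray reports, which leave too little base probability at the ends of $J$. The companion terms offset its effect on incentives.

If the window is not crowded, set $F_J=0$. Otherwise define two *pivots* in the window. Let $a$ be the largest point such that $[a,\frac32)$ is crowded, and let $b$ be the smallest point such that $[-\frac12,b]$ is crowded. Then $a\le b$, and we set
$$F_J=\min(B_a,B_b).$$

The mechanism is
$$M(\mathbf x)=\frac1n\sum_i\Lambda(x_i)-\frac1{16}\sum_JF_J''.$$
By (4.2),
$$\operatorname{cost}(M(\mathbf x),t)=\frac1n\sum_i\operatorname{cost}(\Lambda(x_i),t)-\frac18\sum_JF_J(t)+\frac18\sum_JF_J(t^*).\tag{4.5}$$

### 4.3 Strategyproofness and approximation

The following three lemmas are proved in Appendix E.

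**Lemma 4.3 (Monotone corrections).** *For every $J$ and $t$, the value $F_J(t)$ is nonincreasing as one report moves from $t$ to $t^*$ along either half-cycle.*

**Lemma 4.4 (Admissibility).** *$M(\mathbf x)$ is a lottery with at most $576$ support points.*

**Lemma 4.5 (Accuracy).** *If $o$ is an optimal location for $\mathbf x$, then $\operatorname{cost}(M(\mathbf x),o)\le(1/n+4/r)\operatorname{OPT}(\mathbf x)$.*

*Proof of Theorem 4.1.* The mechanism is anonymous, and Lemma 4.4 bounds its number of components.

Let one report move from $t$ to $t^*$ along a half-cycle. The first two terms of (4.5) are nondecreasing by Lemmas 4.2 and 4.3. So is the third, by Lemma 4.3 applied at $t^*$ to the reversed motion. Every SSP comparison is between two reports in order on such a half-cycle, so $M$ is SSP.

Finally, the triangle inequality and Lemma 4.5 give
$$\operatorname{SC}(M(\mathbf x),\mathbf x)\le\operatorname{OPT}(\mathbf x)+n\operatorname{cost}(M(\mathbf x),o)\le\Big(2+\frac{4n}{r}\Big)\operatorname{OPT}(\mathbf x)\le422\operatorname{OPT}(\mathbf x).\qquad∎$$

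## 5 Discussion and future directions

Deterministic mechanisms distinguish trees from graphs with cycles. Counting components gives a finer distinction. With $600$ components, SSP mechanisms achieve a constant ratio on the cycle but only a linear ratio on $G_{600}$. This suggests three questions.

1. **Other graphs.** Does every fixed graph admit a bounded ratio with a number of components independent of $n$? For SSP mechanisms, Theorem 3.1 shows that this number would have to depend on the graph. Our construction does not handle branching vertices.
2. **SP mechanisms.** Does Theorem 3.1 hold under SP alone? Lemma 3.3 is the only step that uses incentives.
3. **Smaller attributions.** What is the least number of components that gives a bounded ratio on the cycle? It lies between $2$ and $600$. Can piecewise-linear attributions achieve a bounded ratio with boundedly many selectors?

# Appendices

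## A Proof of the extension property

Fix an irrational $\theta\in(0,1)$. Consider a combinatorial graph whose vertices are divided into *roots* $X$ and *non-roots* $Y$.

- It is *safe* if every nonempty $Y'\subseteq Y$ has $|Y'|>\theta e$, where $e$ counts the edges inside $X\cup Y'$ that have an endpoint in $Y'$.
- It is *rigid* if every nonempty $Y'\subseteq Y$ has $|Y'|<\theta e'$, where $e'$ counts all edges that have an endpoint in $Y'$.

**Generic extension theorem** ([SS88]; see the section on zero-one laws in [AS08, Chapter 10]). *Fix a safe rooted graph $H$ and an integer $L$. With probability tending to $1$ as $\nu\to\infty$, every injective placement of the roots in the random graph $G(\nu,\nu^{-\theta})$ extends to a copy of $H$ with two properties.*

1. *Among the vertices of the copy, the edges with a non-root endpoint are exactly those of $H$.*
2. *If at most $L$ further vertices form a rigid graph with the whole copy as roots, then none of them is adjacent to a non-root of the copy.*

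*Proof of Lemma 3.2.* Choose an irrational $\lambda\in(R+2,R+3)$ and let $\theta=1-1/\lambda$. A *spider* has between $1$ and $s$ roots, joined to a center $t$ by internally disjoint paths, called *legs*, whose lengths lie in $[R-1,R+2]$.

Every spider is safe. To see this, consider $|Y'|-\theta e$. If $t\notin Y'$, then $e\le|Y'|$, and the difference is positive. If $t\in Y'$, the center contributes $1$. An incomplete leg contributes a nonnegative amount. A complete leg of length $\ell$ contributes $\ell-1-\theta\ell=\ell/\lambda-1>-4/\lambda$. The total exceeds $1-4s/\lambda>0$.

There are finitely many spiders, so some finite graph satisfies the conclusion of the theorem for all of them, with $L=R$. We include spiders with two roots, increasing $s$ first if $s=1$ is not needed, so that the graph is connected. (For $s=1$ itself, a long cycle proves the lemma.) Given $X$ and $f$, take the copy of the spider whose leg to $v\in X$ has length $R+f(v)$.

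Suppose that a simple path from $t$ to some $v\in X$ is shorter than $R+f(v)$, and let $u$ be its first vertex in $X$. If the path uses only vertices of the copy up to $u$, then it follows the leg to $u$, by property 1. Its length is then at least $R+f(u)+d(u,v)\ge R+f(v)$, a contradiction.

Otherwise the path leaves the copy at a non-root and returns to the copy after at most $R$ outside vertices. Any $w\ge1$ of these vertices meet at least $w+1$ edges of this detour, and $w<\theta(w+1)$ because $w+1<\lambda$. They therefore form a rigid graph over the copy, contradicting property 2. ∎

## B Proof that free agents do not move the trace

*Proof of Lemma 3.3.* For a lottery $\mu$ and a function $f$ on the vertices, let
$$C_\mu(f)=\sum_a\mu(a)\min_{v\in e(a)}\big(d(a,v)+f(v)\big).$$
This is nondecreasing in $f$ and depends only on the values of $f$ on $T(\mu)$. If a vertex $t$ has $d(t,v)=R+f(v)$ on $T(\mu)$, then $\operatorname{cost}(\mu,t)=R+C_\mu(f)$. Since $d(a,v)<1$ for $v\in e(a)$, we also have
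$$v\in T(\mu)\iff C_\mu(1-\mathbf 1_{\{v\}})<C_\mu(1).\tag{B.1}$$

**One step.** Let agent $i$ move from a vertex $y$ to an adjacent vertex $y'$, changing the lottery from $\mu$ to $\mu'$. Assume that $y$ is free for $\mu$. Given a function $f$ with values in $\{0,1\}$, define
$$f^-=\min\big(f,\;d(y,\cdot)-1\big),\qquad f^+=\max\big(f,\;2-d(y,\cdot)\big).$$
Both are $1$-Lipschitz on the vertices, with values in $\{-1,0,1,2\}$. They satisfy $f^-\le f\le f^+$, with equality on $T(\mu)$ because $y$ is free. Moreover,
$$f^-(y)=-1,\quad f^-(y')=0,\qquad f^+(y)=2,\quad f^+(y')=1 .$$

Apply Lemma 3.2 to $f^-$ and $f^+$ on the set $T(\mu)\cup T(\mu')\cup\{y,y'\}$, which has at most $4k+2$ elements. This gives vertices $t^-$ and $t^+$ with $d(t^-,y')=d(t^-,y)+1$ and $d(t^+,y)=d(t^+,y')+1$. SSP at these two locations gives the first and last inequalities in
$$C_\mu(f)=C_\mu(f^-)\le C_{\mu'}(f^-)\le C_{\mu'}(f)\le C_{\mu'}(f^+)\le C_\mu(f^+)=C_\mu(f).$$
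Thus $C_{\mu'}(f)=C_\mu(f)$ for every $\{0,1\}$-valued $f$, and (B.1) gives $T(\mu')=T(\mu)$.

**A free path.** Let $T=T(M(\mathbf x))$. Since $x_i$ and $z$ are free, Lemma 3.2 gives a vertex $t$ at distance $R$ from both and at distance $R+2$ from every vertex of $T$. Every vertex within distance $R$ of $t$ is free. Move the agent from $x_i$ to $t$ and then to $z$ along shortest paths. Each step starts at a free vertex, so each step preserves the trace. ∎

## C Proof of the marking lemma

### C.1 Boosting an increasing family

Write $\Pr_p$ for the law of a random subset $A$ of a finite ground set that contains each element independently with probability $p$. The *total influence* of a family $\mathcal F$ is the expected number of elements whose addition to or removal from $A$ changes membership in $\mathcal F$. We use two standard results.

- **Russo's formula** [O'D14, Section 8.4]. If $\mathcal F$ is closed under supersets, its total influence equals $\frac{d}{dp}\Pr_p(\mathcal F)$.
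- **Friedgut's theorem** [Fri98; O'D14, Section 10.3]. For all $p_0,K,\eta>0$ there is a $j$ with the following property. For $p\in[p_0,\frac12]$, every family of total influence at most $K$ differs on a set of $\Pr_p$-measure at most $\eta$ from a family determined by at most $j$ elements.

**Lemma C.1.** *For all $p\in(0,\frac14]$ and $\rho,\varepsilon\in(0,1)$ there is a $j$ with the following property. If $\mathcal F$ is closed under supersets and $\Pr_p(\mathcal F)\ge\rho$, then some set $Z$ of at most $j$ elements satisfies $\Pr_{2p}(A\cup Z\in\mathcal F)\ge1-\varepsilon$.*

*Proof.* By Russo's formula and the mean value theorem, the total influence is at most $1/p$ at some $p'\in[p,2p]$. Apply Friedgut's theorem at $p'$ with $\eta=\varepsilon\rho/2$, obtaining a family $\mathcal G$ determined by a set $Z$. Then $\Pr_{p'}(\mathcal G)\ge\rho/2$, so $\Pr_{p'}(\mathcal F\mid\mathcal G)\ge1-\varepsilon$. Hence $\Pr_{p'}(\mathcal F\mid A\cap Z=Z')\ge1-\varepsilon$ for some $Z'\subseteq Z$. Enlarging $Z'$ to $Z$ and $p'$ to $2p$ cannot decrease this probability. ∎

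### C.2 Pinning and merging

*Proof of Lemma 3.4.* Put
$$p=\frac1{2k+2},\qquad q=k(2k+2),\qquad\rho=\frac{2^{-q}}{k+1},\qquad\varepsilon=\frac1{2(k+1)^2},$$
and take $j$ from Lemma C.1. Define $m_{k+2}=k+1$ and $m_\ell=q+(k+1)(m_{\ell+1}+j)$, and let $m=m_1$. Suppose that every profile has more than $k$ marked agents.

**Pinning.** We perform rounds $\ell=1,\dots,k+1$. At the start of round $\ell$ we have a set $V_\ell$ of $m_\ell$ values, with $V_1=V$. Some agents are *pinned* at distinct values outside $V_\ell$, and $N_\ell$ denotes the set of unpinned agents.

Split $V_\ell$ into a set $Q_\ell$ of size $q$ and $k+1$ parts of size $m_{\ell+1}+j$. Form a random profile $\mathbf x$ by keeping the pinned agents at their values and placing the others independently and uniformly in $Q_\ell$. At most $k$ pinned agents are marked, so $S(\mathbf x)$ meets $Q_\ell$. It also misses one of the $k+1$ parts. Hence there are a nonempty $U_\ell\subseteq Q_\ell$ and a part $P_\ell$ such that the event
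$$E_\ell=\{\mathbf x: S(\mathbf x)\cap Q_\ell=U_\ell,\ S(\mathbf x)\cap P_\ell=\varnothing\}$$
has probability at least $\rho$.

Let $\mathcal F_\ell$ consist of the subsets of $N_\ell$ that contain $\{i\in N_\ell:x_i\in U_\ell\}$ for some $\mathbf x\in E_\ell$. Since $|U_\ell|/q\le p$, we have $\Pr_p(\mathcal F_\ell)\ge\rho$. Take $Z_\ell\subseteq N_\ell$ from Lemma C.1 and pin its agents at distinct values of $P_\ell$. Choose $V_{\ell+1}$ among the remaining values of $P_\ell$.

**A final profile.** Color all agents independently and uniformly with $k+1$ colors, and let $A_c$ be the class of color $c$. Each class has law $\Pr_{2p}$. By a union bound, some coloring satisfies
$$(A_c\cap N_\ell)\cup Z_\ell\in\mathcal F_\ell\quad\text{for all }c\text{ and }\ell.\tag{C.1}$$
Assign a different value of $V_{k+2}$ to each color. Let $\mathbf y$ place each pinned agent at its pinned value and each other agent at the value of its color.

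Agents that share a value in $\mathbf y$ have the same color, so some class $A_c$ has no agent marked at $\mathbf y$. The $k+1$ sets $Q_\ell\cup\{y_i:i\in Z_\ell\}$ are pairwise disjoint, so $S(\mathbf y)$ misses one of them. Fix such $c$ and $\ell$.

**Merging.** By (C.1), there is an $\mathbf x\in E_\ell$ whose marked agents in $N_\ell$ form a set $K\subseteq A_c\cup Z_\ell$. Let $\mathbf z$ agree with $\mathbf x$ on $K$ and with $\mathbf y$ elsewhere.

To pass from $\mathbf y$ to $\mathbf z$, we move agents unmarked at $\mathbf y$ into $Q_\ell$, which misses $S(\mathbf y)$. Thus $S(\mathbf z)=S(\mathbf y)$.

The profiles $\mathbf x$ and $\mathbf y$ agree outside $N_\ell$. So to pass from $\mathbf x$ to $\mathbf z$, we move only the agents of $N_\ell\setminus K$. They are unmarked at $\mathbf x$, and their new values lie in $P_\ell$, which misses $S(\mathbf x)$. Thus $S(\mathbf z)=S(\mathbf x)$.

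But $S(\mathbf x)$ meets $Q_\ell$ and $S(\mathbf y)$ does not, a contradiction. ∎

## D Proof of the base incentives

*Proof of Lemma 4.2.* First regard $\Lambda(x)$ as a lottery on the line, and let $W(x,t)$ be its expected distance from $t$. The lottery has mean $x$ and is supported in $[x-1,x+1]$. It is continuous in $x$, also at nodes, because $\varphi(0)=\varphi(1)$.

Suppose that $x$ is not a node. Its coordinates in the pieces containing it are $s_j=(j+\xi)/16$, for a common $\xi\in(0,1)$. Then
$$16\,\partial_xW(x,t)\big|_{t=x}=\sum_{j=0}^{15}\Big(2\varphi'(s_j)\,s_j(1-s_j)+\varphi(s_j)(1-2s_j)\Big).$$
We have $\sum_j\sigma_j=\sum_jj\sigma_j=0$ and $\sum_jj^2\sigma_j=256$. Since $2\varphi'(s_j)=\sigma_j(1-2\xi)$, the first summands add up to $-(1-2\xi)$. The second summands add up to $\sum_j(1-2s_j)=1-2\xi$. The derivative is therefore $0$.

For $t\le x$,
$$W(x,t)=x-t+2\sum_{\text{nodes }u<t}\Lambda(x)(u)\,(t-u).$$
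By (4.1), each probability in this sum is nonincreasing in $x$. Hence $\partial_xW(x,t)$ is at most $1$ and is nonincreasing in $t\le x$. It vanishes at $t=x$, so it lies in $[0,1]$. By symmetry it lies in $[-1,0]$ for $t\ge x$.

On the cycle, the cost equals $W(x,t)$ when $d(x,t)\le1$, and it equals $2-W(x,t^*)$ when $d(x,t^*)\le1$. Both claims follow. ∎

## E Proofs for the corrections

### E.1 Monotonicity

We use the coordinates of Section 4.2.

**Lemma E.1.** *Suppose that the window of $J$ is crowded. Then $B_y(t)\ge B_a(t)$ for $a\le y\le t$, and $B_y(t)\ge B_b(t)$ for $t\le y\le b$. Consequently,*
$$F_J(t)=\min\{B_y(t):\min(a,t)\le y\le\max(b,t)\}.\tag{E.1}$$

*Proof.* For $y\le t$, every term of (4.4) other than $h$ is nondecreasing in $y$, by (4.1). We may therefore assume that $J$ is crowded and $0<t<1$. It suffices to prove $H(y)\ge H(a)$ for
$$H(y)=h(y,t)+3g_J(y,t)+3\chi_{J^+}\,g_{J^+}(y,t).$$
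This function is continuous and vanishes for $y\le0$.

The functions $\kappa^\pm$ are nondecreasing and piecewise linear. Away from breakpoints, $d\kappa^+/dy=r/(r+c)$, where $c$ is the number of agents with $\hat x_i>\kappa^+$. Equation (4.3) gives $r(\kappa^+-y)\le c(1-\kappa^+)$, and hence
$$\frac{d\kappa^+}{dy}\le\frac{1-\kappa^+}{1-y}.$$
For $0<y<t$ we have $h(y,t)=\kappa^-(y)\big(1-\max(\kappa^+(y),t)\big)$ and $\kappa^-(y)\le y$. Thus
$$\partial_yh(y,t)\ge-\frac{y(1-t)}{1-y}\ge-1 .$$

For $y\le\frac34$, this is offset by the derivative $3(1-t)$ of $3g_J$. If $J^+$ is crowded, then for $y>\frac34$ it is offset by the derivative $3(\frac32-t)$ of $3g_{J^+}$. In these cases $H$ is nondecreasing on $[a,y]$.

In the remaining case, $y>\frac34$ and $J^+$ is not crowded. Then $a<\frac12$. Since $0\le h\le g_J$,
$$H(a)\le4g_J(a,t)\le2(1-t)\le3y(1-t)\le H(y).$$

The claim for $b$ follows by reflection, using that $b\ge\frac12$ when $J^-$ is not crowded. The two claims give (E.1). ∎

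*Proof of Lemma 4.3.* We may assume that $t$ is interior to the window, since otherwise $F_J(t)=0$ at every profile. The moving report can leave a subarc of the window that contains $t$, but it cannot re-enter it. So such an arc can cease to be crowded, but cannot become crowded. Once the window is not crowded, $F_J(t)$ stays at its least possible value $0$.

Before that time we use (E.1). The number $\max(b,t)$ is the least $s\ge t$ for which $[-\frac12,s]$ is crowded, so it is nondecreasing. Likewise, $\min(a,t)$ is nonincreasing. The range of the minimum therefore grows, and it remains to show that $B_y(t)$ is nonincreasing for each fixed $y$.

Only pieces containing $t$ contribute to $B_y(t)$, and their factors $\chi_I$ are nonincreasing. For $t\in J$ and $y\in[0,1]$, the number $\max(\kappa^+(y),t)$ is the least $s\ge\max(y,t)$ with
$$\sum_i(\hat x_i-s)_+\le r(s-y).$$
For $s\ge t$, the summand of the moving agent is nondecreasing in either direction of motion, including when the report leaves $J$. Hence $\max(\kappa^+(y),t)$ is nondecreasing. Symmetrically, $\min(\kappa^-(y),t)$ is nonincreasing. So $h(y,t)$ is nonincreasing. ∎

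### E.2 Admissibility

*Proof of Lemma 4.4.* The total mass of $M(\mathbf x)$ is $1$.

**Support.** Antipodal windows are disjoint, so at most $32$ windows are crowded. In such a window, the breakpoints of $B_a$ and $B_b$ lie among five nodes, including the two ends of the window, and the six points $a,b,\kappa^\pm(a),\kappa^\pm(b)$. These cut the window into at most ten intervals, and the minimum has at most one further breakpoint in each. The support therefore has at most $64+32\cdot16=576$ points.

**Charging the negative mass.** Away from the nodes, each $F_J$ is locally a minimum of concave functions, so $-F_J''\ge0$ there.

Consider a node $u$ in the closure of a crowded window. By Lemma E.1, $F_J(u)=B_b(u)$ if $u<a$, and $F_J(u)=B_a(u)$ if $u>b$. So in every case, either $F_J(u)=B_b(u)$ with $u\le b$, or $F_J(u)=B_a(u)$ with $u\ge a$.

In the first case, the slope jump of $F_J$ at $u$ is at most that of $B_b$, because $F_J\le B_b$. Terms of $B_b$ on a piece ending at $u$ vanish. So the jump is at most the sum of the initial slopes of the terms of $B_b$ on the piece starting at $u$. We charge these slopes to the left end of that piece. In the second case we symmetrically charge the right end of the piece ending at $u$.

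It suffices to show that the base lotteries pay for the charge at each end of each crowded piece. We treat the left end; the right end is symmetric.

**Paying the charge.** Let $I=[0,1)$ be crowded. It occurs in its own correction and in those of its two companions. Their upper pivots $b,b',b''$ lie in $I$, where $b$ belongs to the window of $I$. After multiplying all masses by $16n$, the charge is at most
$$n\Big(\tfrac3{20}\big((1-b)+(1-b')+(1-b'')\big)+(1-b)\psi(b)+\tfrac1{20}(1-\kappa)\Big),\qquad\kappa=\kappa^+(b).$$
The base mass that $I$ supplies to its left end is
$$\sum_i\Big(\tfrac9{20}(1-\hat x_i)+(1-\hat x_i)\psi(\hat x_i)+\tfrac1{20}(1-\hat x_i)\Big).$$

Put $b_0=\min(b,b',b'')$ and $E=\sum_i(\hat x_i-b_0)_+$. If $\gamma$ is nonincreasing and $1$-Lipschitz and $y\ge b_0$, then $\sum_i\gamma(\hat x_i)-n\gamma(y)\ge-E$. We apply this to the first four charges, using (4.1). For the last charge, $\sum_i(1-\hat x_i)-n(1-\kappa)\ge n(\kappa-b_0)-E$. Hence
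$$\text{supply}-\text{charge}\ \ge\ \tfrac n{20}(\kappa-b_0)-\tfrac32E .$$

Fewer than $r$ reports lie outside $I$, and fewer than $r$ reports of $I$ lie to the right of $b_0$. So fewer than $2r$ agents have $\hat x_i>b_0$. By (4.3),
$$E\le2r(\kappa-b_0)+r(\kappa-b)\le3r(\kappa-b_0).$$
Since $n\ge90r$, the supply covers the charge. ∎

### E.3 Accuracy

*Proof of Lemma 4.5.* Let $D=\operatorname{OPT}(\mathbf x)$ and $\eta=D/r$. If $\eta\ge\frac12$, then $\operatorname{cost}(M(\mathbf x),o)\le2\le4\eta$. So assume that $\eta<\frac12$.

Fewer than $r$ reports are farther than $\eta$ from $o$, so the arc $O=[o-\eta,o+\eta]$ is crowded. Every crowded piece meets $O$ and therefore misses $o^*$. Hence $F_J(o^*)=0$ for all $J$.

Define the *nominal value* of a term of (4.4) by replacing each $\chi$ with $1$ and each of $y,t,\kappa^\pm$ with $o$. It is $0$ unless the piece of the term contains $o$. Over all corrections, the nominal values on a piece $I=[u,u+1)$ containing $o$ add up to $\varphi(o-u)\,g_I(o,o)$. Their total over all pieces is thus $8\operatorname{cost}(\Lambda(o),o)$. By (4.5) and the Lipschitz bound in Lemma 4.2,
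$$\operatorname{cost}(M(\mathbf x),o)\le\frac Dn+\frac18\Big(\text{total nominal value}-\sum_JF_J(o)\Big).\tag{E.2}$$

For a crowded window, $F_J(o)=B_y(o)$ for one of its pivots $y$. We bound the shortfall term by term on each piece $I=[0,1)$ containing $o$.

If $O\not\subseteq I$, then $g_I(o,o)\le\eta$. The nominal values on $I$ then add up to at most $2\eta$, and the actual values are nonnegative.

If $O\subseteq I$, then $I$ and the three windows that use it are crowded, and their pivots lie in $O$. For such a pivot $y$, each of $g_I(y,o)$ and $\psi(y)g_I(y,o)$ is within $\eta$ of its value at $y=o$, by (4.1). For the remaining term,
$$h(y,o)\ge o(1-o)-o\,(\kappa^+-o)_+-(1-o)(o-\kappa^-)_+ .$$
Every agent satisfies $o\,(\hat x_i-o)_+\le d(x_i,o)$. For reports outside $I$ this holds because $o(1-o)\le\min(o,1-o)$. So if $\kappa^+>o$, equation (4.3) gives $o\,(\kappa^+-y)\le D/r=\eta$, and therefore $o\,(\kappa^+-o)\le2\eta$. Symmetrically, $(1-o)(o-\kappa^-)_+\le2\eta$. The shortfall on $I$ is at most $(\frac9{20}+1+\frac4{20})\eta\le2\eta$.

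Sixteen pieces contain $o$, so (E.2) is at most $D/n+4\eta$. ∎

## References

[AFPT09] N. Alon, M. Feldman, A. D. Procaccia, and M. Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

[AS08] N. Alon and J. H. Spencer. *The Probabilistic Method*. Third edition, Wiley, 2008.

[BJ83] K. C. Border and J. S. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 50:153–170, 1983.

[CGRW26] Z. Cai, D. D. Gao, P. Ramakrishnan, and K. Wang. Distortion of metric voting with bounded randomness. arXiv:2602.08871, 2026.

[DS05] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162:439–485, 2005.

[Fri98] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35, 1998.

[FW13] M. Feldman and Y. Wilf. Strategyproof facility location and the least squares objective. In *ACM EC*, 2013.

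[JP26] J. Jia and B. Peng. Robust lottery compression for metric voting: A transfer principle for bounded randomness. arXiv:2608.26854, 2026.

[Mei19] R. Meir. Strategyproof facility location for three agents on a circle. In *SAGT*, 2019. arXiv:1902.08070.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RD25] K. Rogowski and M. Dziubiński. Improved approximation ratio for strategyproof facility location on a cycle. In *IJCAI*, 2025.

[RD26] K. Rogowski and M. Dziubiński. Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092, 2026.

[SS88] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *Journal of the American Mathematical Society*, 1:97–115, 1988.

[SV02] J. Schummer and R. V. Vohra. Strategy-proof location on a network. *Journal of Economic Theory*, 104:405–428, 2002.
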